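# The Exact Range of Uniform Central Limit Theorems for Functional Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional PCA estimator of the slope in a functional linear regression is asymptotically normal in single directions, yet it has no limit law in norm. We locate the boundary between these two behaviors. Retain the principal components that explain at least a fraction $1/n$ of the sample variance. The resulting estimator, centered at the true slope, satisfies a root-$n$ central limit theorem uniformly over a set of directions if and only if that set is pregaussian. Under Gaussian errors, no estimator has this property for every slope on any other set. Neither smoothness of the slope nor gaps between eigenvalues are assumed. For other truncation levels we give necessary and sufficient conditions that match up to a factor $1\pm\delta$ in the level. Finally, we show that every estimator that is root-$n$ consistent in all directions of finite variance is inconsistent in norm for some slope.

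**Keywords and phrases:** Donsker theorem, functional linear model, functional principal components estimator, pregaussian class, simultaneous inference.

---

In a finite-dimensional regression, one central limit theorem for least squares supplies all $t$-tests, $F$-tests and simultaneous intervals. The *functional principal components estimator* (FPCA estimator) in the *functional linear model* (FLM) has no such theorem. Cardot, Mas and Sarda (2007) showed that it cannot converge in distribution in norm, although it is asymptotically normal in a fixed direction around a random projection of the slope. Leung and Tam (2021) asked what lies between these extremes, and studied a supremum over a growing principal subspace.

We have three aims. The first is to answer that question at the root-$n$ scale. Theorem 2.1 identifies all sets of directions over which any estimator can satisfy a uniform central limit theorem. It also shows that one FPCA estimator, with no tuning parameter, satisfies it over all of them. The second aim is to determine which truncation levels work for a given set (Theorem 2.2). The third is to show that no estimator can serve all sets at once and remain consistent in norm (Theorem 2.4).

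Earlier work on linear functionals of the slope includes Cai and Hall (2006), who obtain root-$n$ rates by undersmoothing, and Yeon, Dai and Nordman (2023), who prove central limit and bootstrap theorems. Both impose conditions on eigenvalue gaps. The preprint arXiv:2612.20763 treats efficiency of spectral estimators for finitely many functionals. Hirshberg, Maleki and Zubizarreta (2019) and Hirshberg and Wager (2021) found that a ridge-type penalty of order $1/n$ estimates a single functional efficiently under weak conditions. Our truncation level is the spectral counterpart of that penalty.

Outside the FLM, central limit theorems in weak norms appear in Söhl and Trabs (2012) and Castillo and Nickl (2013). Giné and Nickl (2008) and Radulović and Wegkamp (2009) showed that smoothed empirical measures can converge over certain pregaussian classes that are not Donsker. Bickel and Ritov (2003) exhibited a conflict between optimal rates and efficiency for very many functionals, which is the precursor of Theorem 2.4.

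Section 1 sets up the model and Section 2 states the results. Section 3 turns them into tests and confidence intervals. Section 4 works out the case of Brownian regressors, and Section 5 concludes. All proofs are in the Appendix.

## 1. Functional linear model

Let $\mathscr H$ be a real, separable, infinite-dimensional Hilbert space. We observe $n$ independent copies of $(X,Y)$, where
$$Y=\langle\rho,X\rangle+\varepsilon$$
and $\rho\in\mathscr H$ is unknown. The covariance operator $\Gamma=\mathbb E[X\otimes X]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with repetitions allowed, and orthonormal eigenvectors $e_j$. The scores are $\xi_j=\langle X,e_j\rangle/\sqrt{\lambda_j}$. We write $\Pi_m$ for the projection onto $\mathrm{span}\{e_1,\dots,e_m\}$ and $Q_c$ for the projection onto the closed span of $\{e_j:\lambda_j<c\}$.

### 1.1 Estimation and assumptions

Put $\Gamma_n=n^{-1}\sum_i X_i\otimes X_i$, $\Delta_n=n^{-1}\sum_i Y_iX_i$ and $U_n=n^{-1}\sum_i\varepsilon_iX_i$. Let $(\hat\lambda_j,\hat e_j)$ be the eigenelements of $\Gamma_n$ with $\hat\lambda_j>0$. For a threshold $c_n$, define
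$$\Gamma_n^\dagger=\sum_{\hat\lambda_j\ge c_n}\hat\lambda_j^{-1}\,\hat e_j\otimes\hat e_j,\qquad \hat\Pi=\Gamma_n^\dagger\Gamma_n,\qquad \hat Q=I-\hat\Pi .$$
The FPCA estimator is $\hat\rho=\Gamma_n^\dagger\Delta_n$, and
$$\hat\rho-\rho=\Gamma_n^\dagger U_n-\hat Q\rho. \tag{1}$$
Our main choice of threshold is
$$c_n=\operatorname{tr}(\Gamma_n)/n. \tag{2}$$
This is the average of the $n$ leading sample eigenvalues, so (2) is a functional version of the rule of Kaiser (1960).

**Assumption 1 (Model).** $\mathbb EX=0$, $\mathbb E\|X\|^2<\infty$, $\ker\Gamma=\{0\}$, $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[\varepsilon^2\mid X]=\sigma^2>0$.

**Assumption 2 (Tails).** At least one of the following holds, for some $\kappa\in(0,1]$ and $M<\infty$.

(a) $\mathbb E|\langle X,h\rangle|\ge\kappa\|\Gamma^{1/2}h\|$ for all $h$, and $\mathbb E[\exp(\varepsilon^2/M)\mid X]\le2$.

(b) For some $p>2$ and $\alpha>p/(p-2)$, we have $\sup_j\mathbb E|\xi_j|^p\le M$, $\mathbb E[|\varepsilon|^p\mid X]\le M$ and $\lambda_j\le Mj^{-\alpha}$.

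(c) $X$ is Gaussian and $\varepsilon$ is independent of $X$.

Cases (a) and (c) allow every summable spectrum. The condition on $X$ in (a) needs no moment beyond the second, and it holds whenever the scores are i.i.d. Case (b) uses the score moments that are customary in this literature. With the six moments of Leung and Tam (2021), it asks for $\alpha>3/2$.

By the *Gaussian error model* we mean the FLM with the given law of $X$ and with $\varepsilon\sim\mathcal N(0,\sigma^2)$ independent of $X$. An *estimator* is any sequence of measurable $\mathscr H$-valued functions of the data. It may depend on $\sigma$ and on the law of $X$.

### 1.2 Motivation

We recall the two extremes informally. Neither is used in our proofs.

**Theorem** (Cardot, Mas and Sarda 2007, Theorems 1 and 3). *No scalar normalization gives $\hat\rho-\rho$ a non-degenerate limit law in $\mathscr H$. For a fixed direction $h$, under regularity conditions, $\langle\hat\rho-\hat\Pi\rho,h\rangle$ is asymptotically normal after studentization.*

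Leung and Tam (2021) maximize a studentized error of this kind over the first $k_n$ eigendirections. They divide by a sequence $\beta_n$ and couple the result with a Gaussian supremum. Their sufficient condition forces $\beta_n/\sqrt{k_n}\to\infty$, while the Gaussian supremum is $O_{\mathbb P}(\sqrt{k_n})$. Both normalized variables therefore tend to zero, and the existence of a non-degenerate limit is left open. The centering $\hat\Pi\rho$ is also random, so the result does not give confidence statements about $\rho$.

We therefore let the set of directions be arbitrary and center at $\rho$.

## 2. Uniform convergence over sets of directions

Let $T\subset\mathscr H$ be bounded. We regard $x\in\mathscr H$ as the element $h\mapsto\langle x,h\rangle$ of $\ell^\infty(T)$, with $\|x\|_T=\sup_{h\in T}|\langle x,h\rangle|$. Every continuous seminorm on $\mathscr H$ has this form. The two extremes correspond to the unit ball and to a single point.

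Let $z_1,z_2,\dots$ be independent standard normal variables. For $D\subset\mathscr H$, the Gaussian width is
$$w(D)=\sup_{F\subset D\text{ finite}}\mathbb E\max_{g\in F}\Big|\sum_jz_j\langle g,e_j\rangle\Big|.$$
Call $h$ *regular* if $h\in\Gamma^{1/2}\mathscr H$. For regular $h$, set
$$G(h)=\sigma\sum_j z_j\langle h,e_j\rangle/\sqrt{\lambda_j}.$$
Let $G_m$ be the sum of the first $m$ terms, which is defined for all $h$.

**Definition 2.1.** The set $T$ is *Gaussian bounded* if all its elements are regular and $\mathcal G=\Gamma^{-1/2}T$ has $w(\mathcal G)<\infty$. It is *pregaussian* if, in addition, $w((I-\Pi_m)\mathcal G)\to0$ as $m\to\infty$.

For pregaussian $T$, the sums $G_m$ converge in mean in $\ell^\infty(T)$, and we take $G$ to be their limit. The definition is equivalent to the usual one, namely that $G$ has a tight version in $\ell^\infty(T)$ (Dudley 1999, Section 2.5).

### 2.1 Main result

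**Theorem 2.1 (The exact range).** *Let Assumptions 1 and 2 hold, and let $\hat\rho$ use the threshold (2). For every bounded $T\subset\mathscr H$, the following are equivalent.*

1. *$T$ is pregaussian.*
2. *For every $\rho\in\mathscr H$, $\sqrt n(\hat\rho-\rho)$ converges in distribution in $\ell^\infty(T)$.*
3. *In the Gaussian error model there is an estimator $\tilde\rho$ such that, for every $\rho\in\mathscr H$, $\sqrt n(\tilde\rho-\rho)$ converges in distribution in $\ell^\infty(T)$.*

*The limit in statement 2 is $G$. The equivalences also hold with "Gaussian bounded" in place of "pregaussian" and "is bounded in probability" in place of "converges in distribution".*

*Proof outline.* For $h=\Gamma^{1/2}g$, equation (1) gives
$$\sqrt n\langle\hat\rho-\rho,h\rangle=\langle S_n,g\rangle-\langle b_n,g\rangle,\qquad S_n=\sqrt n\,\Gamma^{1/2}\Gamma_n^\dagger U_n,\quad b_n=\sqrt n\,\Gamma^{1/2}\hat Q\rho. \tag{3}$$
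Because $\Gamma$ has finite trace, its effective dimension at level $1/n$ is $o(n)$. This lets us bound $\Gamma$ by a multiple of $\Gamma_n+1/n$, with no control of individual eigenvectors. The proof then has three steps.

*Step I: Bias term.* We show that $\|b_n\|\to0$ in probability for every $\rho$.

*Step II: Distribution term.* We show that the coordinates of $S_n$ are asymptotically independent normals, and that its supremum over any set $D$ is at most of order $w(D)$.

*Step III: Converse.* We show that, for almost every slope under a Gaussian prior, no estimator is more concentrated than $G$. ∎

**Remark 2.1 (Linearization is not available).** Take i.i.d. scores with polynomial tails, independent Gaussian errors and $T=\{\sqrt{\lambda_j}e_j/\log(j+1):j\ge1\}$. This set is pregaussian, so the theorem applies. The usual linear approximation to the estimator is $n^{-1/2}\sum_i\varepsilon_i\xi_{ij}/\log(j+1)$, which is almost surely unbounded in $j$ by the Borel–Cantelli lemma. The theorem thus cannot be deduced from a Donsker theorem for the influence functions.

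**Remark 2.2 (A small-uniform statistic with a limit law).** Attach weights $\beta_k\ge1$ to the dimension instead of the sample size. If $\beta_k/\sqrt k\to\infty$, then
$$\sup_{k\ge1}\ \frac1{\beta_k}\ \sup_{0\ne h\in\Pi_k\mathscr H}\frac{\sqrt n\,\langle\hat\rho-\rho,h\rangle}{\sigma\|\Gamma^{-1/2}h\|}\ \rightsquigarrow\ \sup_{k\ge1}\frac{(z_1^2+\dots+z_k^2)^{1/2}}{\beta_k}.$$
Indeed, the corresponding set has $w((I-\Pi_m)\mathcal G)\le C\sup_{k>m}\sqrt k/\beta_k$.

### 2.2 Other truncation levels

For a particular $T$, far fewer components may suffice. The relevant quantity is
$$\tau(c)=\sup_{h\in T}\|Q_ch\|.$$
We call $X$ *sub-Gaussian* if $\mathbb E\exp(\langle X,h\rangle^2/M)\le2$ whenever $\|\Gamma^{1/2}h\|\le1$.

**Theorem 2.2 (Which thresholds work).** *Let Assumptions 1 and 2 hold. Suppose either that $X$ is sub-Gaussian or that Assumption 2(b) holds with $p\ge4$. Let $c_n\to0$ be deterministic, with $\liminf nc_n>0$.*

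(i) *If $T$ is pregaussian and, for some $\delta>0$,*
$$\sqrt n\,\|Q_{(1+\delta)c_n}\rho\|\,\tau((1+\delta)c_n)\to0,$$
*then $\sqrt n(\hat\rho-\rho)\rightsquigarrow G$ in $\ell^\infty(T)$. This holds for every $\rho$ if $\tau((1+\delta)c_n)=O(n^{-1/2})$.*

(ii) *If $\sqrt n(\hat\rho-\rho)$ converges in distribution in $\ell^\infty(T)$ for every $\rho$, then $T$ is pregaussian and $\tau((1-\delta)c_n)=O(n^{-1/2})$ for every $\delta\in(0,1)$.*

The two conditions on $\tau$ coincide whenever $\tau(2c)\le C\tau(c)$. We can now also describe the sets that are within reach of a consistent FPCA estimator.

**Corollary 2.3.** *In the setting of Theorem 2.2, let $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$. Some threshold sequence as in that theorem makes $\hat\rho$ consistent in norm and $\sqrt n(\hat\rho-\rho)$ convergent in distribution in $\ell^\infty(T)$, for every $\rho$, if and only if $T$ is pregaussian and $\tau(c)^2=o(c^{1+1/\alpha})$ as $c\to0$.*

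### 2.3 What no estimator can do

The threshold (2) undersmooths heavily. This is unavoidable if all regular directions are to be served, even one at a time.

**Theorem 2.4.** *Consider the Gaussian error model under Assumption 1. Suppose that an estimator satisfies*
$$\sqrt n\langle\tilde\rho-\rho,h\rangle=O_{\mathbb P}(1)\quad\text{for every }\rho\in\mathscr H\text{ and every regular }h. \tag{4}$$
*Then there are $\rho_0\in\mathscr H$ and $a_0,\kappa_0>0$ such that, for all $n$,*
$$\mathbb P_{\rho_0}\Big(\|\tilde\rho-\rho_0\|^2\ge\kappa_0\sum_{j:\,n\lambda_j\ge a_0}\frac1{n\lambda_j}\Big)\ge\kappa_0 .$$
*In particular, $\tilde\rho$ is inconsistent at $\rho_0$. If $\lambda_j\asymp j^{-\alpha}$, the sum has order $n^{1/\alpha}$, and the FPCA estimator with threshold (2) satisfies the matching bound $\|\hat\rho-\rho\|^2=O_{\mathbb P}(n^{1/\alpha})$.*

The exponent in Assumption 2(b) cannot be lowered.

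**Proposition 2.5.** *Let $p>2$ and $1<\alpha<p/(p-2)$. There is a law of $X$ with $\lambda_j=j^{-\alpha}$ and $\sup_j\mathbb E|\xi_j|^p<\infty$ for which no estimator satisfies (4) in the Gaussian error model.*

## 3. Hypothesis testing

To test $H_0:\rho=\rho_0$ at level $\gamma\in(0,1)$, proceed as follows.

1. Choose a pregaussian set $T$ containing a nonzero direction.
2. Compute $\hat\rho$ with the threshold (2), and put $\hat\sigma^2=n^{-1}\sum_i(Y_i-\langle\hat\rho,X_i\rangle)^2$.
3. Simulate $\hat G(h)=\hat\sigma\sum_{\hat\lambda_j\ge c_n}z_j\langle h,\hat e_j\rangle/\hat\lambda_j^{1/2}$.
4. Let $\hat q$ be the $(1-\gamma)$-quantile of $\|\hat G\|_T$ given the data.
5. Reject $H_0$ if $\sqrt n\|\hat\rho-\rho_0\|_T>\hat q$.

**Proposition 3.1.** *Under Assumptions 1 and 2, for every $\rho\in\mathscr H$,*
$$\mathbb P\big(|\langle\hat\rho-\rho,h\rangle|\le\hat q/\sqrt n\ \text{ for all }h\in T\big)\to1-\gamma.$$
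*The test has asymptotic size $\gamma$ and is consistent against every $\rho$ with $\|\rho-\rho_0\|_T>0$.*

## 4. Examples with Brownian regressors

Let $X$ be Brownian motion in $L^2[0,1]$, the design simulated by Leung and Tam (2021). Let $\varepsilon$ be independent of $X$, with mean zero and finite variance. Then $\lambda_j\asymp j^{-2}$. The regular directions are the absolutely continuous $h$ with $h(0)=0$ and $h'\in L^2$. We may take $G(h)=\sigma\int h'\,dB$ for a Brownian motion $B$.

**Negative Sobolev norms.** The set $\{h:\sum_j j^{2s}\langle h,e_j\rangle^2\le1\}$ is pregaussian exactly when $s>3/2$. Here $\tau(c)\asymp c^{s/2}$. Among the thresholds of Theorem 2.2, the limit theorem then holds for every slope exactly when $c_n=O(n^{-1/s})$. This is compatible with consistency in norm.

**A supremum norm.** For $h_t=\min(\cdot,t)$, we have $\langle\rho,h_t\rangle=(\Gamma\rho)(t)$. With the threshold (2), therefore, $\sqrt n\,\Gamma(\hat\rho-\rho)\rightsquigarrow\sigma B$ in $C[0,1]$. In this case $\tau(c)^2\asymp\sum_{\lambda_j<c}\lambda_j^2\asymp c^{3/2}$. By Corollary 2.3, no threshold in Theorem 2.2 gives both this limit and consistency for every slope.

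**Local averages at all locations and scales.** Let $\varphi\in C^2(\mathbb R)$ be supported in $[0,1]$, with integral one. Let $\nu$ be positive and continuous on $(0,1]$, with $\nu(b)/\sqrt{\log(1/b)}\to\infty$ as $b\to0$. For $0\le t<t+b\le1$, put
$$h_{t,b}(u)=\sqrt b\,\varphi((u-t)/b)/\nu(b).$$
Integration by parts gives
$$|G(h_{t,b})|\le \frac{C}{\sqrt b\,\nu(b)}\sup_{t\le u\le t+b}|B(u)-B(t)|.$$
By Lévy's modulus of continuity, $G(h_{t,b})$ extends continuously to $b=0$, so this family is pregaussian. Proposition 3.1 gives intervals of half-width $\hat q\,\nu(b)/\sqrt{nb^3}$ for all the averages $b^{-1}\int\varphi((u-t)/b)\rho(u)\,du$. Their joint coverage tends to $1-\gamma$ for every $\rho\in L^2[0,1]$.

## 5. Concluding remarks

At the root-$n$ scale, the middle ground between the two theorems of Cardot, Mas and Sarda consists exactly of the pregaussian sets. The FPCA estimator with threshold (2) covers all of it. The cost is a loss of consistency in norm, which every competing estimator must share.

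The results assume fully observed regressors and homoscedastic errors. They are asymptotic for each fixed slope, and we have not studied finite-sample accuracy. Choosing $T$ requires some knowledge of the roughness of $X$. We leave open the boundary case $\alpha=p/(p-2)$ and the gap between $1-\delta$ and $1+\delta$ in Theorem 2.2 for irregular $\tau$.

## Appendix A. Proofs

Constants $C$ do not depend on $n$ or on the set of directions. We write $P_n$ and $P$ for sample and population means, and $\|\cdot\|$ also denotes the operator norm. For $c>0$, put
$$X_c=(\Gamma+c)^{-1/2}X,\qquad N(c)=\mathbb E\|X_c\|^2=\sum_j\frac{\lambda_j}{\lambda_j+c},\qquad \eta_n(c)=\|(P_n-P)X_c\otimes X_c\|.$$
Dominated convergence gives $cN(c)\to0$ as $c\to0$. In particular, $N(a/n)=o(n)$ for every $a>0$.

Until stated otherwise, $c_n$ is any function of $\Gamma_n$ such that $c_n\to0$ in probability and $\mathbb P(c_n\ge a/n)\to1$ for some $a>0$. This covers (2) and the thresholds of Theorem 2.2. Put
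$$B_n=(\Gamma_n^\dagger)^{1/2},\qquad A_n=B_n\Gamma^{1/2},\qquad V_n=\sqrt nB_nU_n,$$
so that $S_n=A_n^*V_n$.

We use the following published facts.

**(F1)** A centered Gaussian measure of a symmetric convex set does not increase when the measure is translated or its covariance is enlarged (Anderson 1955). Consequently, $w(AD)\le\|A\|w(D)$ for every bounded operator $A$.

**(F2)** If the maximum modulus of a centered Gaussian vector is at most $t$ with probability at least $3/4$, then its mean is at most $Ct$ (Ledoux and Talagrand 1991, Section 3.1).

**(F3)** If a centered random vector $S$ satisfies $\|\langle S,g\rangle\|_{\psi_2}\le L\|g\|$ for all $g$, then $\mathbb E\sup_{g\in D}|\langle S,g\rangle|\le CLw(D)$. This is Talagrand's comparison theorem (Vershynin 2018, Corollary 8.6.3).

**(F4)** Let $H_i$ be independent centered symmetric matrices with $\|H_i\|\le L$ and $\sum_i\mathbb EH_i^2\preceq V$. With $d=\operatorname{tr}V/\|V\|$,
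$$\mathbb E\Big\|\sum_i H_i\Big\|\le C\Big(\sqrt{\|V\|\log(1+d)}+L\log(1+d)\Big)$$
(Tropp 2015, Corollary 7.3.2). The bound is dimension-free, so it extends to compact operators by finite-dimensional approximation.

**(F5)** If $X$ is sub-Gaussian, $c\to0$ and $N(c)\le n$, then $\eta_n(c)=O_{\mathbb P}(\sqrt{N(c)/n})$ (Koltchinskii and Lounici 2017, Theorem 9, applied to $X_c$).

**Lemma A.1.** *Let $p>2$ and $N\ge2$. Let $Z\in\mathscr H$ be random, with $\|\mathbb EZ\otimes Z\|\le C$ and $\mathbb E\|Z\|^p\le CN^{p/2}$. Put $\ell=Nn^{2/p-1}$. Then*
$$\mathbb E\|(P_n-P)Z\otimes Z\|\le C\Big(\sqrt{v\log N/n}+\ell\log N\Big)$$
*with $v=n\ell$. If $p\ge4$, the bound also holds with $v=N^{p/(p-2)}$.*

*Proof.* Truncate $Z$ on the event $\|Z\|^2\le n\ell$. The discarded part contributes at most $2\mathbb E\|Z\|^p(n\ell)^{1-p/2}\le C\ell$. The remaining centered summands have norm at most $2\ell$. Their total variance is at most
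$$V=n^{-1}\mathbb E\big[\|Z\|^2Z\otimes Z\,\mathbf 1\{\|Z\|^2\le n\ell\}\big].$$
For $v=n\ell$, we have $\|V\|\le Cv/n$ and $\operatorname{tr}V\le CNv/n$.

The same bounds hold for $p\ge4$ and $v=N^{p/(p-2)}$. Indeed, $\mathbb E\|Z\|^4\le CN^2\le CNv$, and for unit $u$,
$$\mathbb E\|Z\|^2\langle Z,u\rangle^2\le Cv+\mathbb E\|Z\|^4\mathbf 1\{\|Z\|^2>v\}\le Cv+CN^{p/2}v^{2-p/2}\le Cv.$$
Add $v/n$ times a rank-one projection to $V$, and apply (F4) with $d\le CN$. ∎

Under Assumption 2(b), $N(c)\le Cc^{-1/\alpha}$, and Minkowski's inequality gives $\mathbb E\|X_c\|^p\le MN(c)^{p/2}$. Thus Lemma A.1 applies to $X_c$ and $\varepsilon X_c$ with $N=Cc^{-1/\alpha}$. Since $1/\alpha+2/p<1$, we obtain in this case
$$\mathbb E\,\eta_n(a/n)\to0,\qquad \mathbb E\|P_n\,\varepsilon^2X_{a/n}\otimes X_{a/n}\|\le C. \tag{5}$$

**Lemma A.2.** *There is $K\ge1$ such that the event*
$$\Omega_n=\{c_n\ge a/n,\ \ \Gamma+a/n\preceq K(\Gamma_n+a/n)\}$$
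*has probability tending to one. On $\Omega_n$,*
$$\|(\Gamma+c_n)^{1/2}B_n\|^2\le2K,\qquad\|(\Gamma+c_n)^{1/2}\hat Q\|^2\le2Kc_n. \tag{6}$$

*Proof.* In case (b), equation (5) gives the first claim with $K=2$.

In cases (a) and (c), we have $\mathbb E|\langle X,u\rangle|\ge\kappa\|\Gamma^{1/2}u\|$. We argue as in the small-ball method of Koltchinskii and Mendelson (2015). Put $c=a/n$, and let $u$ range over $\langle u,(\Gamma+c)u\rangle=1$. Symmetrization and contraction give
$$\mathbb E\sup_u\big|(P_n-P)|\langle X,u\rangle|\big|\le4\sqrt{N(c)/n}\to0.$$
When the supremum is at most $\kappa/2$, the inequality $\|\Gamma_n^{1/2}u\|\ge P_n|\langle X,u\rangle|$ yields
$$\|\Gamma_n^{1/2}u\|+\sqrt c\|u\|\ge\kappa\big(\|\Gamma^{1/2}u\|+\sqrt c\|u\|\big)-\kappa/2\ge\kappa/2.$$
So $K=8/\kappa^2$ works.

On $\Omega_n$, we also have $\Gamma+c_n\preceq K(\Gamma_n+c_n)$. Multiplying on both sides by $B_n$, or by $\hat Q$, gives (6). ∎

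Let $\hat k$ be the rank of $\hat\Pi$. Ky Fan's inequality gives, for every $k$,
$$\hat k\le k+\operatorname{tr}((I-\Pi_k)\Gamma_n)/c_n. \tag{7}$$
The trace has mean $\sum_{j>k}\lambda_j$, so $\hat k=o_{\mathbb P}(n)$. Moreover,
$$\mathbb E\big[\|\Gamma_n^\dagger U_n\|^2\mid X_1,\dots,X_n\big]\le\frac{\sigma^2\hat k}{nc_n}. \tag{8}$$

### A.1 Step I

**Proposition A.3.** *For every $\rho$, $\|\hat Q\rho\|\to0$ in probability. With the threshold (2), also $\|b_n\|\to0$ in probability.*

*Proof.* For $v\in\mathscr H$, the law of large numbers gives
$$\|\hat Q\Gamma v\|\le c_n\|v\|+\|(\Gamma-\Gamma_n)v\|\to0.$$
The range of $\Gamma$ is dense and $\|\hat Q\|\le1$, which proves the first claim. By (6), $\|b_n\|^2\le2Knc_n\|\hat Q\rho\|^2$ on $\Omega_n$. Under (2), $nc_n\to\operatorname{tr}\Gamma$. ∎

### A.2 Step II

**Lemma A.4 (Gaussian domination).** *For all $D\subset\mathscr H$,*
$$\mathbb E\Big[\mathbf 1_{\Omega_n}\sup_{g\in D}|\langle S_n,g\rangle|\Big]\le Cw(D).$$

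*Proof.* Write $S_n=\sum_i\varepsilon_iv_i$, where $v_i=n^{-1/2}\Gamma^{1/2}\Gamma_n^\dagger X_i$. On $\Omega_n$, we have $\sum_i v_i\otimes v_i=A_n^*A_n\preceq2K$.

*Case (a).* Given the regressors, $\|\langle S_n,g\rangle\|_{\psi_2}\le C\|g\|$. Apply (F3).

*Case (b).* Condition on the regressors, symmetrize, and replace the signs by standard normal multipliers. By (F1), the left side is at most
$$C\,\mathbb E\Big[\mathbf 1_{\Omega_n}\Big\|\sum_i\varepsilon_i^2v_i\otimes v_i\Big\|^{1/2}\Big]w(D).$$
By (6), $\|\Gamma^{1/2}\Gamma_n^\dagger(\Gamma+a/n)^{1/2}\|\le2K$ on $\Omega_n$. Hence
$$\Big\|\sum_i\varepsilon_i^2v_i\otimes v_i\Big\|\le4K^2\|P_n\,\varepsilon^2X_{a/n}\otimes X_{a/n}\|,$$
and (5) applies.

*Case (c).* Orthogonal transformations of the sample index preserve the law of $(X_i)_{i\le n}$ and leave $\Gamma_n$ unchanged. So the law of $(\Gamma_n,U_n)$ is unaffected if the error vector $\boldsymbol\varepsilon$ is replaced by $|\boldsymbol\varepsilon|\,\mathbf z/|\mathbf z|$, with $\mathbf z\sim\mathcal N(0,I_n)$ independent of the data. Since $|\mathbf z|$ and $\mathbf z/|\mathbf z|$ are independent, the left side equals $\mathbb E|\boldsymbol\varepsilon|/\mathbb E|\mathbf z|$ times its value for the errors $\mathbf z$. This ratio is bounded, and (F1) finishes the proof. ∎

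**Lemma A.5 (Fixed directions).** *For every $g\in\mathscr H$, $\langle S_n,g\rangle\rightsquigarrow\mathcal N(0,\sigma^2\|g\|^2)$ and $\|A_ng\|\to\|g\|$ in probability.*

*Proof.* By Lemma A.4 and (6), it suffices to treat the dense set of vectors $g=\Gamma^{1/2}v$. We first show that
$$R_n=\|B_n(\Gamma-\Gamma_n)v\|\to0\quad\text{in probability}.$$
Split $\langle X,v\rangle=\psi'+\psi''$, where $\psi'=\langle X,v\rangle\mathbf 1\{|\langle X,v\rangle|\le L\}$. Let $u=B_nx$ with $\|x\|=1$. Then $P_n\langle X,u\rangle^2\le1$, and $\|(\Gamma+a/n)^{1/2}u\|^2\le2K$ on $\Omega_n$. Also,
$$\langle u,(\Gamma-\Gamma_n)v\rangle=(P-P_n)\big[(\psi'+\psi'')\langle X,u\rangle\big].$$
The Cauchy–Schwarz inequality gives, on $\Omega_n$,
$$R_n\le\sqrt{2K}\,\|(P_n-P)\psi'X_{a/n}\|+\sqrt{2K\,P(\psi'')^2}+\sqrt{P_n(\psi'')^2}.$$
The first norm has second moment at most $L^2N(a/n)/n\to0$. Letting $L\to\infty$ proves the claim about $R_n$.

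Now
$$\langle S_n,g\rangle=\sqrt n\langle U_n,v\rangle-\sqrt n\langle U_n,\hat Qv\rangle+\sqrt n\langle U_n,\Gamma_n^\dagger(\Gamma-\Gamma_n)v\rangle.$$
The last two terms are conditionally centered, with variances at most $\sigma^2c_n\|v\|^2$ and $\sigma^2R_n^2$. The classical central limit theorem applies to the first term. Finally, $\|A_ng\|$ differs from $\|\Gamma_n^{1/2}v\|$ by at most $R_n+\sqrt{c_n}\|v\|$, and $\|\Gamma_n^{1/2}v\|\to\|g\|$. ∎

**Proposition A.6.** *If $T$ is Gaussian bounded, then $\sqrt n\|\Gamma_n^\dagger U_n\|_T=O_{\mathbb P}(1)$. If $T$ is pregaussian, then $\sqrt n\,\Gamma_n^\dagger U_n\rightsquigarrow G$ in $\ell^\infty(T)$.*

*Proof.* The first claim is Lemma A.4 with $D=\mathcal G$.

For fixed $m$, Lemma A.5 and the Cramér–Wold device show that $h\mapsto\langle S_n,\Pi_m\Gamma^{-1/2}h\rangle$ converges in distribution to $G_m$. On $\Omega_n$, its distance from $\sqrt n\,\Gamma_n^\dagger U_n$ has mean at most $Cw((I-\Pi_m)\mathcal G)$. The same bound holds for $\mathbb E\|G-G_m\|_T$. Test against bounded Lipschitz functions, and let $n\to\infty$ and then $m\to\infty$. ∎

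### A.3 Step III

Write $Z_n=\sqrt n(\tilde\rho-\rho)$ for a given estimator. For a finite set $F$ of regular directions and $t>0$, consider the inequality
$$\liminf_n\mathbb P_\rho(\|Z_n\|_F\le t)\le\mathbb P(\|G\|_F\le t). \tag{9}$$

**Lemma A.7.** *Let $T$ consist of regular directions. Let $T_0\subset T$ be countable, with $\Gamma^{-1/2}T_0$ dense in $\mathcal G$. Suppose that, at some $\rho$, (9) holds for all finite $F\subset T_0\cup(T_0-T_0)$ and all rational $t>0$.*

*If $\|Z_n\|_T=O_{\mathbb P}(1)$ at this $\rho$, then $T$ is Gaussian bounded. If $Z_n$ converges in distribution in $\ell^\infty(T)$ at this $\rho$, then $T$ is pregaussian.*

*Proof.* By continuity, the widths in Definition 2.1 can be computed over $T_0$. In the first case, some $t$ makes the left side of (9) at least $3/4$ for all finite $F\subset T_0$. Then (F2) gives $w(\mathcal G)<\infty$.

In the second case, $Z_n$ lies in the closure of $\mathscr H$ in $\ell^\infty(T)$. That space is separable, so the sequence is tight. For rational $t>0$, there is therefore a finite partition of $T$ such that, for large $n$ and with probability at least $3/4$, $Z_n$ oscillates by at most $t$ on every cell (van der Vaart and Wellner 1996, Theorem 1.5.6).

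Choose a point of $T_0$ in each cell that meets $T_0$. By (9) and (F2), we have $\Gamma^{-1/2}T_0\subset D_1+D_2$, with $D_1$ finite and $w(D_2)\le Ct$. By (F1),
$$w((I-\Pi_m)\mathcal G)\le w((I-\Pi_m)D_1)+Ct.$$
Let $m\to\infty$ and then $t\to0$. ∎

The next lemma is a form of the principle behind the almost-everywhere convolution theorem (van der Vaart 1998, Section 8.6).

**Lemma A.8.** *Consider the Gaussian error model, and let $\pi$ be the law of $\sum_j2^{-j}z_je_j$. For every estimator, finite $F\subset\mathscr H$, $t>0$ and $m\ge1$,*
$$\liminf_n\mathbb P_\rho(\|Z_n\|_F\le t)\le p_m:=\mathbb P(\|G_m\|_F\le t)\qquad\text{for $\pi$-almost every }\rho.$$

*Proof.* Draw $\rho$ from $\pi$. Let $\mathcal F_n$ be generated by the first $n$ observations and $(I-\Pi_m)\rho$. Given $\mathcal F_n$, the vector $\Pi_m\rho$ is Gaussian with covariance
$$C_n=(\Sigma_m^{-1}+n\sigma^{-2}\Pi_m\Gamma_n\Pi_m)^{-1},$$
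where $\Sigma_m$ is its prior covariance. Almost surely, $nC_n\to\sigma^2\operatorname{diag}(\lambda_1^{-1},\dots,\lambda_m^{-1})$. By (F1),
$$\limsup_n\mathbb P(\|Z_n\|_F\le t\mid\mathcal F_n)\le p_m.$$

Since $C_n\to0$ and $C_n\preceq\Sigma_m$, the posterior means converge to $\rho$ in mean square. Martingale convergence then gives $\mathbb P(\rho\in E\mid\mathcal F_n)\to\mathbf 1_E(\rho)$ in $L^1$ for every Borel set $E$. Hence
$$\limsup_n\mathbb P(\rho\in E,\ \|Z_n\|_F\le t)\le\pi(E)\,p_m.$$
Fatou's lemma and the arbitrariness of $E$ give the claim. ∎

**Lemma A.9.** *There is $\kappa_1>0$ with the following property. For large $n$ and every $\Gamma_n$-measurable unit vector $x$ in the range of $\hat\Pi$,*
$$\mathbb P(|\langle V_n,x\rangle|\ge\kappa_1\mid\Gamma_n)\ge\kappa_1.$$
*If $h$ is not regular, then $\sqrt n\langle\Gamma_n^\dagger U_n,h\rangle$ is not bounded in probability.*

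*Proof.* Given the regressors, $\langle V_n,x\rangle=\sum_ia_i\varepsilon_i$ with $\sum_i a_i^2=1$. In cases (a) and (b), this sum has variance $\sigma^2$. It also has a bounded moment of some order $p>2$, by the Marcinkiewicz–Zygmund inequality. The Paley–Zygmund inequality gives the first claim. In case (c), the law of the sum given $\Gamma_n$ is that of $|\boldsymbol\varepsilon|z_1/|\mathbf z|$, which tends to $\mathcal N(0,\sigma^2)$.

Next, $\sqrt n\langle\Gamma_n^\dagger U_n,h\rangle=\langle V_n,B_nh\rangle$. For every $u\ne0$, Proposition A.3 gives
$$\|B_nh\|\ge\frac{\langle h,\hat\Pi u\rangle}{\|\Gamma_n^{1/2}u\|}\to\frac{\langle h,u\rangle}{\|\Gamma^{1/2}u\|}\quad\text{in probability}.$$
For irregular $h$, the last ratio is unbounded in $u$. Thus $\|B_nh\|\to\infty$ in probability, and the first claim applies. ∎

**Proof of Theorem 2.1.** We treat both versions of the theorem together.

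Statement 1 implies statement 2 by (3) and Propositions A.3 and A.6, since $\mathcal G$ is bounded. Assumption 2 remains true when the errors are made Gaussian, so statement 1 also implies statement 3.

Assume statement 2, and take $\rho=0$. By Lemma A.9, all directions in $T$ are regular. Lemma A.5 gives (9), and Lemma A.7 gives statement 1. This implication holds for every threshold considered in this Appendix.

Assume statement 3. If some $h\in T$ were irregular, then $\mathbb P(|G_m(h)|\le t)\to0$ as $m\to\infty$, for every $t$. Lemma A.8 would give a slope at which $\langle Z_n,h\rangle$ is not bounded in probability. So all directions are regular. Letting $m\to\infty$ in Lemma A.8 gives (9) almost everywhere. Lemma A.7 involves only countably many pairs $(F,t)$, so one slope serves for all of them. Statement 1 follows. ∎

### A.4 Proofs for Section 2.2

Write $c=c_n$, $Q_\pm=Q_{(1\pm\delta)c}$, $P_+=I-Q_+$ and $E_n=\Gamma_n-\Gamma$. The next lemma is a weighted form of the argument of Davis and Kahan (1970). See Jirak and Wahl (2020) for related relative perturbation bounds.

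**Lemma A.10.** *Under the assumptions of Theorem 2.2,*
$$\|\hat QP_+\Gamma^{1/2}\|+\|\Gamma^{1/2}\hat\Pi Q_-\|=o_{\mathbb P}(n^{-1/2}).$$

*Proof.* We first show that
$$\sqrt{nc}\,\eta_n(c)\to0\quad\text{in probability}. \tag{10}$$
For sub-Gaussian $X$, this follows from (F5) and $cN(c)\to0$. In case (b) with $p\ge4$, Lemma A.1 bounds the mean in (10) by a constant times
$$\sqrt{cN^{p/(p-2)}\log N}+\sqrt c\,N(\log N)\,n^{2/p-1/2},\qquad N=Cc^{-1/\alpha}.$$
The first term vanishes because $\alpha>p/(p-2)$. If $\alpha>2$, the second vanishes because $\sqrt cN\log N\to0$. If $\alpha\le2$, then $c\ge a/n$ bounds it by $Cn^{1/\alpha+2/p-1}\log n\to0$.

Put $J=\hat QP_+\Gamma^{1/2}$ and $J'=\Gamma_n^{1/2}\hat\Pi Q_-$. Each spectral projection commutes with its own operator, so
$$J=(\Gamma_n\hat Q)\,J\,(\Gamma^{-1}P_+)-\hat QE_nP_+\Gamma^{-1/2},\qquad J'=\Gamma_n^\dagger\,J'\,(\Gamma Q_-)+B_nE_nQ_-.$$
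The first terms on the right have norms at most $\|J\|/(1+\delta)$ and $(1-\delta)\|J'\|$, respectively. By (6), each second term has norm at most $2\sqrt{Kc}\,\eta_n(c)$ on $\Omega_n$. By (10), both $\|J\|$ and $\|J'\|$ are $o_{\mathbb P}(n^{-1/2})$. Finally, $\Gamma^{1/2}\hat\Pi Q_-=A_n^*J'$. ∎

**Proof of Theorem 2.2.** (i) For $h=\Gamma^{1/2}g$,
$$\langle\hat Q\rho,h\rangle=\langle\rho,Jg\rangle+\langle\hat QP_+\rho,Q_+h\rangle+\langle\hat QQ_+\rho,Q_+h\rangle.$$
We have $\|\hat QP_+\|\le\|J\|/\sqrt{(1+\delta)c}$ and $\|Q_+h\|\le\sqrt{(1+\delta)c}\,\|g\|$. Therefore
$$\|\hat Q\rho\|_T\le2\|J\|\|\rho\|\sup_{g\in\mathcal G}\|g\|+\|Q_+\rho\|\,\tau((1+\delta)c)=o_{\mathbb P}(n^{-1/2}).$$
Apply (1) and Proposition A.6. The last assertion of (i) holds because $\|Q_+\rho\|\to0$.

(ii) The proof of Theorem 2.1 showed that $T$ is pregaussian. Comparing (1) at $\rho$ and at $0$ gives $\sqrt n\|\hat Q\rho\|_T=O_{\mathbb P}(1)$ for every $\rho$. The sets
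$$\Big\{\rho:\ \sup_n\mathbb P(\sqrt n\|\hat Q\rho\|_T>L)\le1/4\Big\},\qquad L\in\mathbb N,$$
therefore cover $\mathscr H$. They are closed by Fatou's lemma, so one of them contains a ball by Baire's theorem. Taking differences and rescaling, we find $L'$ such that
$$\mathbb P(\sqrt n\|\hat Q\rho\|_T>L')\le1/2\quad\text{for all $n$ and all }\|\rho\|\le1.$$

When $\tau((1-\delta)c)>0$, choose $h_n\in T$ with $\|Q_-h_n\|\ge\tau((1-\delta)c)/2$, and put $\rho_n=Q_-h_n/\|Q_-h_n\|$. By Lemma A.10,
$$\langle\hat Q\rho_n,h_n\rangle=\|Q_-h_n\|+o_{\mathbb P}(n^{-1/2}).$$
Hence $\sqrt n\,\tau((1-\delta)c)\le2(L'+1)$ for large $n$. ∎

We twice use the following consequence of Markov's inequality. For finitely many events $E_j$ of probability at least $q$, and weights $d_j\ge0$,
$$\mathbb P\Big(\sum_j d_j\mathbf 1_{E_j}\ge\frac q2\sum_j d_j\Big)\ge\frac q2. \tag{11}$$

**Proof of Corollary 2.3.** Put $\theta=1+1/\alpha$. We claim that $\hat\rho$ is consistent for every $\rho$ exactly when $nc_n^\theta\to\infty$.

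For sufficiency, (7) gives $\hat k=O_{\mathbb P}(c^{-1/\alpha})$. Then apply (8) and Proposition A.3.

For necessity, (10) and the min-max principle give, with probability tending to one,
$$(\lambda_j+c)/2\le\hat\lambda_j+c\le2(\lambda_j+c)\quad\text{for all }j,$$
where the sample eigenvalues are padded with zeros. For a large constant $L$, the number of $\lambda_j$ in $[3c,Lc]$ has order $c^{-1/\alpha}$. The corresponding $\hat\lambda_j$ lie in $[c,(2L+1)c]$. At $\rho=0$,
$$\|\hat\rho\|^2=\sum_{\hat\lambda_j\ge c}\frac{\langle V_n,\hat e_j\rangle^2}{n\hat\lambda_j}.$$
By Lemma A.9 and (11), this exceeds a fixed multiple of $1/(nc^\theta)$ with probability bounded away from zero. The claim follows.

Suppose that $T$ is pregaussian and $\tau(c)^2=o(c^\theta)$. Take $c_n=(L_n/n)^{1/\theta}$, with $L_n\to\infty$ so slowly that $c_n\to0$ and $n\tau(2c_n)^2$ stays bounded. The claim and Theorem 2.2(i) give both properties.

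Conversely, the two properties imply that $T$ is pregaussian, that $nc_n^\theta\to\infty$ and that $n\tau(c_n/2)^2\le C$. Fix $L$, and for $c>0$ put $n=\lceil Lc^{-\theta}\rceil$. For small $c$, we have $c\le c_n/2$, so $\tau(c)^2\le Cc^\theta/L$. Since $L$ is arbitrary, $\tau(c)^2=o(c^\theta)$. ∎

### A.5 Proofs for Sections 2.3 and 3

In the Gaussian error model, the Kullback–Leibler divergence between the sample laws at $\rho$ and $\rho'$ is $n\|\Gamma^{1/2}(\rho-\rho')\|^2/(2\sigma^2)$.

**Lemma A.11.** *If (4) holds, there are $\rho_0$ and $r,L>0$ such that*
$$\mathbb P_\rho\big(\sqrt n|\langle\tilde\rho-\rho,\Gamma^{1/2}g\rangle|>L\big)\le1/8$$
*for all $n$, all $\|\rho-\rho_0\|\le r$ and all $\|g\|\le1$.*

*Proof.* For $L\in\mathbb N$, consider the pairs $(\rho,g)$ for which the displayed probability is at most $1/16$ for all $n$. This set is closed, by Fatou's lemma and the continuity of the sample law in total variation. By (4), these sets cover $\mathscr H\times\mathscr H$. By Baire's theorem, one contains a product of closed balls of radius $r$ around some $(\rho_0,g_0)$. Subtract the statistics for $g_0+rg$ and $g_0$, and replace $L$ by $2L/r$. ∎

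**Proof of Theorem 2.4.** Put $a_0=(2L/r)^2$. For $j$ with $n\lambda_j\ge a_0$, put $t_j=2L/\sqrt{n\lambda_j}\le r$ and
$$E_j=\{\langle\tilde\rho-\rho_0,e_j\rangle\ge t_j/2\}.$$
By Lemma A.11, $E_j$ has probability at least $7/8$ under $\rho_0+t_je_j$. The divergence of this law from the law under $\rho_0$ is $2L^2/\sigma^2$. The data-processing inequality gives
$$\mathbb P_{\rho_0}(E_j)\ge\tfrac14\exp(-4L^2/\sigma^2).$$
Since $\|\tilde\rho-\rho_0\|^2\ge\sum_jL^2\mathbf 1_{E_j}/(n\lambda_j)$, the lower bound follows from (11).

Along $n=\lceil a_0/\lambda_j\rceil$, the sum in the theorem is at least $1/(a_0+\lambda_1)$. This proves inconsistency. If $\lambda_j\asymp j^{-\alpha}$, the sum has order $n^{1/\alpha}$ by direct calculation. The upper bound for $\hat\rho$ follows from (1), (8) and (7) with $k=\lceil n^{1/\alpha}\rceil$. ∎

**Proof of Proposition 2.5.** We define the scores independently on the blocks $I_b=\{b,\dots,2b-1\}$, for $b=1,2,4,\dots$. Put $n_b=\lceil b^{p/(p-2)}\rceil$. Let $\zeta_b$ equal $\pm\sqrt{n_b}$ with probability $1/(2n_b)$ each, and zero otherwise. With independent standard normals $z_j$, set
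$$\xi_j=z_j-\frac1b\sum_{l\in I_b}z_l+\frac{\zeta_b}{\sqrt b},\qquad j\in I_b.$$
These scores are centered and orthonormal. Their $p$th moments are bounded because $n_b^{p/2-1}b^{-p/2}\le C$.

Take $X=\sum_j j^{-\alpha/2}\xi_je_j$ and $u=\sum_{j\in I_b}e_j/\sqrt{b\lambda_j}$. Then
$$\langle X,u\rangle=\zeta_b,\qquad \|\Gamma^{1/2}u\|=1,\qquad \|u\|^2\le(2b)^\alpha=o(n_b).$$

Suppose that (4) holds. Take $\rho_0$, $r$ and $L$ from Lemma A.11, and put $n=n_b$, $g=\Gamma^{1/2}u$ and $\rho_1=\rho_0+ru/\|u\|$. Then
$$\sqrt n\langle\rho_1-\rho_0,\Gamma^{1/2}g\rangle=r\sqrt n/\|u\|\to\infty.$$
By Lemma A.11, the two sample laws are therefore at total variation distance at least $3/4$ for large $b$. But the two samples coincide when all $n$ copies of $\zeta_b$ vanish. That event has probability tending to $1/e>1/4$, a contradiction. ∎

**Proof of Proposition 3.1.** The $i$th residual is
$$\varepsilon_i-\langle\Gamma_n^\dagger U_n,X_i\rangle+\langle\hat Q\rho,X_i\rangle.$$
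The sample mean squares of the last two terms are $O_{\mathbb P}(\hat k/n)$ and at most $c_n\|\rho\|^2$. So $\hat\sigma\to\sigma$ in probability.

Given the data, $g\mapsto\hat G(\Gamma^{1/2}g)$ is centered Gaussian with covariance $\hat\sigma^2A_n^*A_n$. Lemma A.5 and polarization give $\Pi_mA_n^*A_n\Pi_m\to\Pi_m$ in probability. On $\Omega_n$, the conditional mean of the supremum of this process over $(I-\Pi_m)\mathcal G$ is at most $\hat\sigma\sqrt{2K}\,w((I-\Pi_m)\mathcal G)$, by (F1). As in Proposition A.6, the conditional law of $\hat G$ converges weakly in probability to that of $G$.

The norm of a nonzero, centered, tight Gaussian element has a continuous distribution function that is strictly increasing on $[0,\infty)$ (Davydov, Lifshits and Smorodina 1998, Section 11). So $\hat q$ converges in probability to the $(1-\gamma)$-quantile of $\|G\|_T$. Theorem 2.1 gives the coverage and the size. Consistency follows from the triangle inequality. ∎

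## References

Anderson, T. W. (1955): "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

Bickel, P. J. and Y. Ritov (2003): "Nonparametric estimators which can be 'plugged-in'," *Annals of Statistics*, 31, 1033–1053.

Cai, T. T. and P. Hall (2006): "Prediction in functional linear regression," *Annals of Statistics*, 34, 2159–2179.

Cardot, H., A. Mas and P. Sarda (2007): "CLT in functional linear regression models," *Probability Theory and Related Fields*, 138, 325–361.

Castillo, I. and R. Nickl (2013): "Nonparametric Bernstein–von Mises theorems in Gaussian white noise," *Annals of Statistics*, 41, 1999–2028.

Davis, C. and W. M. Kahan (1970): "The rotation of eigenvectors by a perturbation. III," *SIAM Journal on Numerical Analysis*, 7, 1–46.

Davydov, Yu. A., M. A. Lifshits and N. V. Smorodina (1998): *Local Properties of Distributions of Stochastic Functionals*, American Mathematical Society.

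Dudley, R. M. (1999): *Uniform Central Limit Theorems*, Cambridge University Press.

Giné, E. and R. Nickl (2008): "Uniform central limit theorems for kernel density estimators," *Probability Theory and Related Fields*, 141, 333–387.

Hirshberg, D. A., A. Maleki and J. R. Zubizarreta (2019): "Minimax linear estimation of the retargeted mean," arXiv:1901.10296.

Hirshberg, D. A. and S. Wager (2021): "Augmented minimax linear estimation," *Annals of Statistics*, 49, 3206–3227.

Jirak, M. and M. Wahl (2020): "Perturbation bounds for eigenspaces under a relative gap condition," *Proceedings of the American Mathematical Society*, 148, 479–494.

Kaiser, H. F. (1960): "The application of electronic computers to factor analysis," *Educational and Psychological Measurement*, 20, 141–151.

Koltchinskii, V. and K. Lounici (2017): "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, 23, 110–133.

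Koltchinskii, V. and S. Mendelson (2015): "Bounding the smallest singular value of a random matrix without concentration," *International Mathematics Research Notices*, 2015, 12991–13008.

Ledoux, M. and M. Talagrand (1991): *Probability in Banach Spaces*, Springer.

Leung, R. C. W. and Y.-M. Tam (2021): "A small-uniform statistic for the inference of functional linear regressions," arXiv:2102.10724.

Radulović, D. and M. Wegkamp (2009): "Uniform central limit theorems for pregaussian classes of functions," in *High Dimensional Probability V*, Institute of Mathematical Statistics, 84–102.

Söhl, J. and M. Trabs (2012): "A uniform central limit theorem and efficiency for deconvolution estimators," *Electronic Journal of Statistics*, 6, 2486–2518.

"Spectral regularization in multiple functional linear regression" (2026), arXiv:2612.20763.

Tropp, J. A. (2015): "An introduction to matrix concentration inequalities," *Foundations and Trends in Machine Learning*, 8, 1–230.

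van der Vaart, A. W. (1998): *Asymptotic Statistics*, Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*, Springer.

Vershynin, R. (2018): *High-Dimensional Probability*, Cambridge University Press.

Yeon, H., X. Dai and D. J. Nordman (2023): "Bootstrap inference in functional linear regression models with scalar response," *Bernoulli*, 29, 2599–2626.
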